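# Universal Collapse of Dependence Induced Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information is needed to reproduce all the representations that different losses learn from a pair of random variables $(X,Y)$. Xu and Zheng showed that the minimizers of regularized D-losses are functions of the maximal correlation functions, but for generic distributions these functions determine the data itself. We construct a dependence induced representation of entropy at most $43\,I(X;Y)/\epsilon^2$ onto which the minimizers of all regularized Lipschitz D-losses collapse, up to an error proportional to $\epsilon$. The bound holds for every distribution and depends on neither the alphabet sizes nor the feature dimension. It extends neural collapse from deterministic labels to arbitrary dependence. The construction rests on a Cheeger-type inequality relating maximal correlation, mutual information, and entropy. We also show that truncated maximal correlation functions serve the same purpose for a slightly smaller family of losses, provided that singular values are retained down to $\exp(-O((1+I(X;Y))/\epsilon^2))$. Both rates are optimal up to constants.

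## I. Introduction

A representation trained with one objective can often be reused for another, and networks trained in different ways can arrive at similar features [2]. Xu and Zheng [1] gave a statistical explanation. They introduced the D-losses, a family that contains cross entropy and hinge loss, and proved that the minimizers of regularized D-losses have the form $(\phi\circ f^*,\psi\circ g^*)$. Here $f^*,g^*$ are the Hirschfeld–Gebelein–Rényi (HGR) maximal correlation functions, and only the adapters $\phi,\psi$ depend on the loss. When $Y$ is a deterministic label, this yields the variability collapse observed in deep classifiers [3].

This explanation is informative only when the interface $(f^*(X),g^*(Y))$ is simpler than the data. However, $f^*$ is one-to-one whenever the conditional distributions $P_{Y|X=x}$ are distinct, which is the generic case. Every feature is then a function of $f^*$. The question is therefore whether a *small* interface can serve all the losses, on an arbitrary distribution.

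Existing results do not settle this question. Approximate sufficiency gives downstream guarantees [4], [5], but the quantizers that preserve information grow with the label alphabet [6]. As we will see, approximate sufficiency can require unbounded entropy even when $I(X;Y)$ is one bit. Guarantees for finitely many spectral or contrastive features typically concern weak dependence or a particular task, such as least-squares regression [7], [8]. Omnipredictors [9] serve all convex Lipschitz losses of a scalar prediction, and the bounds for their multiclass extension [10] depend on the number of labels. The recent universal encodings of [11] have length proportional to the dual VC dimension or pseudo-dimension of a prescribed class of tasks.

In this paper, we show that mutual information alone controls the size of the interface. We prove that some threshold of the leading maximal correlation function converts entropy into information about $Y$ at a rate proportional to the squared maximal correlation. Applying this recursively gives nested representations of entropy $O(I(X;Y)/\epsilon^2)$, which end at $f^*(X)$ when $\epsilon=0$. Every regularized Lipschitz D-loss, at every feature dimension, learns features that are within $O(\epsilon)$ of functions of these representations. We then determine how far the modal decomposition must be carried to give a similar guarantee, and show that features learned with cross entropy can also serve as the interface. Finally, we construct one family of examples that matches both rates. As in [1], the features are unrestricted functions and the joint distribution is given.

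## II. Notations and Preliminaries

Data variables and features take finitely many values, and logarithms are natural. We write $|u|$ for the Euclidean norm. For a random vector $U$, we set $\|U\|=(\mathbb E|U|^2)^{1/2}$, $\|U\|_1=\mathbb E|U|$, and $\operatorname{var}(U)=\|U-\mathbb EU\|^2$. We identify a feature function $f$ with the random vector $f(X)$. An *abstraction* of $X$ is a function of $X$. For an abstraction $S$, we write $f|_S=\mathbb E[f(X)\mid S]$.

### A. Maximal Correlation

The modal decomposition of $(X,Y)$ is the singular value decomposition

$$\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}-1=\sum_{i=1}^K\sigma_if_i^*(x)g_i^*(y),\tag{1}$$

where $1\ge\sigma_1\ge\dots\ge\sigma_K>0$, and the families $f^*=(f_i^*)$ and $g^*=(g_i^*)$ are centered and orthonormal. The maximal correlation is $\rho(X;Y)=\sigma_1$, or zero if $K=0$. Every real function $Z$ of $X$ satisfies

$$\operatorname{var}(\mathbb E[Z\mid Y])\le\rho^2(X;Y)\operatorname{var}(Z),\tag{2}$$

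with equality for $Z=f_1^*(X)$. Summing over coordinates extends (2) to vectors. The representation $f^*(X)$ is a minimal sufficient statistic [1, Proposition 2]. Thus $f^*(x)=f^*(x')$ exactly when $P_{Y|X=x}=P_{Y|X=x'}$.

### B. D-Losses

A *D-loss* [1, Definition 4] is a functional $\Gamma(U,V)\in(-\infty,\infty]$ of the joint law of two random vectors in $\mathbb R^k$ with the following property. Suppose that $U,S$ are abstractions of $X'$, that $V,T$ are abstractions of $Y'$, and that $X'-S-T-Y'$ is a Markov chain. Then

$$\Gamma(\mathbb E[U\mid S],\mathbb E[V\mid T])\le\Gamma(U,V).\tag{3}$$

We require (3) for all pairs $(X',Y')$, as is the case for the examples in [1]. In particular, $\mathbb E\gamma(U,V)$ is a D-loss if $\gamma$ is convex in each argument separately.

We call a D-loss *marginal* if it depends only on the law of $U$ and the law of $V$. Negative-sample terms, norm penalties, and convex constraints on each feature are of this type.

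**Property 1.** *A D-loss satisfies $\Gamma(\mathbb E[U\mid W],V)\le\Gamma(U,V)$ whenever $V$ is an abstraction of $W$. A marginal D-loss satisfies this for every $W$. The same statements hold with the two arguments exchanged.*

*Proof.* Apply (3) with $X'=(U,W)$ and $Y'=S=T=W$. For a marginal loss, first replace $V$ by a copy $V'$ independent of $(U,W)$, and replace $W$ by $(W,V')$. ∎

## III. Decorrelating Representations

### A. Definition

An abstraction $S$ of $X$ is sufficient when $X$ and $Y$ are independent given $S$. We relax this condition by using the conditional maximal correlation of [12].

**Definition 1.** An abstraction $S$ of $X$ is *$\epsilon$-decorrelating* if, for every value $s$ of $S$, the maximal correlation of $P_{X,Y|S=s}$ is at most $\epsilon$. The definition for an abstraction of $Y$ is symmetric.

Applying (2) given each value of $S$ shows that every vector-valued function $U$ of $X$ then satisfies

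$$\big\|\mathbb E[U\mid S,Y]-\mathbb E[U\mid S]\big\|\le\epsilon\,\big\|U-\mathbb E[U\mid S]\big\|.\tag{4}$$

We call $S$ *weakly $\epsilon$-decorrelating* if (4) holds for all such $U$ with $\|\cdot\|_1$ on the left-hand side.

Yu, Li, and Chen [13] studied the information needed to lower the conditional maximal correlation, as a generalization of common information. We will bound it in terms of $I(X;Y)$, using a deterministic function of $X$ alone. To our knowledge, no such bound was known.

### B. An Entropic Cheeger Inequality

For randomized encodings $W$ of $X$, the supremum of $I(W;Y)/I(W;X)$ is at least $\rho^2(X;Y)$ [14]. Deterministic quantization, on the other hand, can reduce the maximal correlation; see, e.g., [15]. Our first result shows that one deterministic bit attains the ratio $\rho^2(X;Y)$ up to a constant. As in Cheeger's inequality, the bit is a threshold of a singular function.

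**Theorem 1.** *Let $Z$ be a nonconstant real function of $X$. Let $\beta$ be the largest value of $I(B;Y)/H(B)$ over the nonconstant bits $B=\mathbb 1\{Z>t\}$, $t\in\mathbb R$. Then*

$$\operatorname{var}(\mathbb E[Z\mid Y])\le43\,\beta\operatorname{var}(Z).$$

*In particular, if $X$ and $Y$ are dependent, some nonconstant threshold $B$ of $f_1^*(X)$ satisfies*

$$\rho^2(X;Y)\,H(B)\le43\,I(B;Y).\tag{5}$$

*Proof.* We first consider one event $E$ of probability $p\in(0,1)$ with $I(\mathbb 1_E;Y)\le\beta H(\mathbb 1_E)$. Put $\pi=\mathbb P(E\mid Y)$ and $\ell=\log(e/p)$, and define

$$\varphi(a)=a\log(a/p)-a+p\ge0,\qquad a\ge0.$$

The binary divergence between $a$ and $p$ is at least $\varphi(a)$, and $H(\mathbb 1_E)\le p\ell$. Therefore

$$\mathbb E\varphi(\pi)\le\beta p\ell.\tag{6}$$

Let $\tau=e^{3/2}\sqrt p$, so that $\tau>p$. For $a\ge\tau$ we have $\log(a/p)-1\ge\ell/2$, and hence $\varphi(a)\ge a\ell/2$. Taylor's formula gives

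$$\varphi(a)=(a-p)^2\int_0^1\frac{1-z}{p+z(a-p)}\,dz,$$

where the integral decreases in $a$. For $a\le\tau$, it follows that

$$\varphi(a)\ge(a-p)^2\frac{\varphi(\tau)}{(\tau-p)^2}\ge(a-p)^2\frac{\ell}{2\tau}.$$

Write $\pi-p=\pi'+\pi''$, with $\pi'=(\pi-p)\mathbb 1\{\pi\le\tau\}$. From (6) and $2e^{3/2}<9$, we obtain

$$\|\pi'\|\le3\sqrt\beta\,p^{3/4},\qquad0\le\pi''\le1,\qquad\mathbb E\pi''\le2\beta p.\tag{7}$$

We now integrate over the thresholds. Assume $\mathbb EZ=0$, and let $W$ be either the positive part $Z^+$ or the negative part $Z^-$. For $t\ge0$, the event $\{W>t\}$ is empty, a nontrivial threshold event of $Z$, or the complement of one. Let $p_t,\pi_t',\pi_t''$ be the corresponding quantities, all zero for the empty event. Then

$$\mathbb E[W\mid Y]-\mathbb EW=\int_0^\infty\pi_t'\,dt+\int_0^\infty\pi_t''\,dt.$$

Let $W^\downarrow(z)$ be the length of $\{t\ge0:p_t>z\}$. This is the decreasing rearrangement of $W$ on $(0,1)$, and it has the same second moment as $W$. Fubini's theorem and the Cauchy–Schwarz inequality give

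$$\int_0^\infty p_t^{3/4}\,dt=\frac34\int_0^1z^{-1/4}W^\downarrow(z)\,dz\le\frac{3\sqrt2}{4}\|W\|.$$

By (7), the integral of $\pi_t'$ thus has norm at most $\frac94\sqrt{2\beta}\,\|W\|$. For the other integral, the bound $0\le\pi_t''\le1$ yields

$$\mathbb E\Big(\int_0^\infty\pi_t''\,dt\Big)^2\le\int_0^\infty2t\,\mathbb E\pi_t''\,dt\le2\beta\int_0^\infty2tp_t\,dt=2\beta\|W\|^2.$$

Hence $\|\mathbb E[W\mid Y]-\mathbb EW\|\le\frac{13}4\sqrt{2\beta}\,\|W\|$. Since $\|Z^+\|+\|Z^-\|\le\sqrt2\,\|Z\|$, we conclude that $\|\mathbb E[Z\mid Y]\|\le\frac{13}2\sqrt\beta\,\|Z\|$, and $(13/2)^2<43$. Taking $Z=f_1^*(X)$ gives (5). ∎

### C. The Maximal Correlation Tree

For a nonempty set $A\subseteq\mathcal X$, let $\rho(A)$ be the maximal correlation of $P_{X,Y|X\in A}$. We build a binary tree of such sets, starting from the root $\mathcal X$. A node $A$ with $\rho(A)=0$ is a leaf. Any other node is split by a bit $B_A$ obtained by applying (5) to $P_{X,Y|X\in A}$. This takes at most $|\mathcal X|-1$ splits, each requiring one singular value decomposition and one scan over thresholds.

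For $\epsilon\ge0$, follow the nodes containing $X$ from the root, and let $S_\epsilon$ be the first node $A$ with $\rho(A)\le\epsilon$. Exchanging $X$ and $Y$ defines $T_\epsilon$.

Recursive spectral splitting is familiar from clustering [16], and entropy increments are used in the analysis of decision trees [17] and regularity lemmas [18]. Theorem 1 allows us to combine them: the entropy of each split is bounded by the information that it gains.

**Theorem 2.** *For every $(X,Y)$, the following statements hold, as do their counterparts for $T_\epsilon$.*

1. *$S_\epsilon$ is $\epsilon$-decorrelating, and*
$$\epsilon^2H(S_\epsilon)\le43\,I(S_\epsilon;Y)\le43\,I(X;Y).\tag{8}$$
2. *The entropies satisfy $\int_0^12\epsilon H(S_\epsilon)\,d\epsilon\le43\,I(X;Y)$.*
3. *If $\epsilon\ge\epsilon'$, then $S_\epsilon$ is an abstraction of $S_{\epsilon'}$. Moreover, $S_0$ and $f^*(X)$ are abstractions of each other.*
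4. *The family $(S_\epsilon)$ is dependence induced in the sense of [1, Definition 3], up to the choices of leading singular function and threshold.*

*Proof.* Decorrelation and nesting follow from the stopping rule. Let $\mathcal N_\epsilon$ be the set of nodes that are split before this rule stops. Revealing the bits along the path one at a time, the chain rules give

$$H(S_\epsilon)=\sum_{A\in\mathcal N_\epsilon}P_X(A)\,H(B_A\mid X\in A),$$

$$I(S_\epsilon;Y)=\sum_{A\in\mathcal N_\epsilon}P_X(A)\,I(B_A;Y\mid X\in A).$$

A node belongs to $\mathcal N_\epsilon$ only if $\epsilon<\rho(A)$. Applying (5) term by term therefore proves (8). For the same reason,

$$\int_0^12\epsilon H(S_\epsilon)\,d\epsilon\le\sum_{A\in\mathcal N_0}P_X(A)\,\rho^2(A)\,H(B_A\mid X\in A)\le43\,I(S_0;Y).$$

The leading functions $f_A,g_A$ at a node satisfy $f_A(x)=\mathbb E[g_A(Y)\mid X=x]/\rho(A)$. Thus no split separates two points with the same conditional distribution of $Y$. Conversely, all points of a leaf have the same conditional distribution. This proves the third claim.

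Finally, a dependence preserving transformation remains dependence preserving after conditioning on $X\in A$. By [1, Theorem 1], it changes neither $\rho(A)$ nor the possible random variables $f_A(X)$. It also leaves the entropy and mutual information of their thresholds unchanged. By induction on depth, the same trees can be built before and after the transformation. ∎

**Remark 1.** No such bound holds for approximate sufficiency. Let $X_1,Y_1\in\mathbb F_2^m$ and $X_2\in\{\pm1\}$ be independent and uniform. Put $Y_2=X_2(-1)^{X_1\cdot Y_1}$, $X=(X_1,X_2)$, and $Y=(Y_1,Y_2)$. Then $I(X;Y)=\log2$, and orthogonality of the Hadamard matrix gives $\rho=\rho(X;Y)=2^{-m/2}$.

For a set $A$ of probability $p$, the divergence $D(P_{Y|X\in A}\|P_Y)$ is at most $\log2$. It is also at most the $\chi^2$-divergence, which is at most $\rho^2/p$ by (2). Separating the cases $p\ge\rho$ and $p<\rho$, and using Markov's inequality, we find

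$$I(S;Y)\le2^{-m/2}+2H(S)/m$$

for every abstraction $S$ of $X$. Retaining a fixed fraction of this one bit thus requires entropy of order $m$.

## IV. D-Losses and Universal Collapse

### A. Lipschitz D-Losses

An increasing function of a D-loss is again a D-loss, so a quantitative statement requires a normalization. We impose it only on the term that couples the two features. Consider objectives

$$L(U,V)=\Gamma(U,V)+\Omega(U,V)+\lambda\big(\|U\|^2+\|V\|^2\big),\tag{9}$$

where $\Gamma$ is a real-valued D-loss, $\Omega$ is an arbitrary marginal D-loss, and $\lambda\ge0$ is the weight decay on features used in [1].

**Definition 2.** The objective (9) is *$G$-Lipschitz* if

$$|\Gamma(U,V)-\Gamma(U',V')|\le G\big(\|U-U'\|+\|V-V'\|\big)$$

for all jointly distributed $U,V,U',V'$ with $\Omega(U,V)$ and $\Omega(U',V')$ finite. It is *strongly $G$-Lipschitz* if this holds with $\|\cdot\|_1$ in place of $\|\cdot\|$.

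The next proof adapts an argument of Gopalan et al. [9], who average a prediction given the label and then remove the label by continuity. Inequality (4) makes the cost of the second step independent of the dimension and of the alphabets.

**Theorem 3.** *Let $S$ and $T$ be $\epsilon$-decorrelating abstractions of $X$ and $Y$, and let $L$ be $G$-Lipschitz, in any feature dimension. For features with $L(f,g)<\infty$, put $d_f=\|f-f|_S\|$ and $d_g=\|g-g|_T\|$. Then*

$$L(f|_S,g|_T)\le L(f,g)+\epsilon G(d_f+d_g)-\lambda(d_f^2+d_g^2).\tag{10}$$

*If $\lambda>0$, we also have the following.*

1. *Adapters are nearly optimal:*
$$\inf_{\phi,\psi}L(\phi(S),\psi(T))\le\inf_{f,g}L(f,g)+\frac{\epsilon^2G^2}{2\lambda}.$$
2. *Learned features collapse: if $f$ minimizes $L(\cdot,g)$ to within $\delta\ge0$, then*
$$\|f-f|_S\|\le\frac{\epsilon G}{\lambda}+\sqrt{\frac\delta\lambda},$$
*and symmetrically for $g$.*

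*If $L$ is strongly $G$-Lipschitz, it suffices that $S$ and $T$ be weakly $\epsilon$-decorrelating.*

*Proof.* Let $U=f(X)$, $V=g(Y)$, $\bar U=\mathbb E[U\mid S]$, and $\tilde U=\mathbb E[U\mid S,Y]$. Since $V$ is an abstraction of $(S,Y)$, Property 1 gives $\Gamma(\tilde U,V)\le\Gamma(U,V)$. It also shows that $\Omega(\tilde U,V)$ and $\Omega(\bar U,V)$ are at most $\Omega(U,V)<\infty$. The Lipschitz condition and (4) now yield

$$\Gamma(\bar U,V)\le\Gamma(\tilde U,V)+G\|\tilde U-\bar U\|\le\Gamma(U,V)+\epsilon Gd_f.$$

In the strongly Lipschitz case, we use $\|\tilde U-\bar U\|_1$ in this step. Since $\|U\|^2=\|\bar U\|^2+d_f^2$, we obtain

$$L(f|_S,g)\le L(f,g)+\epsilon Gd_f-\lambda d_f^2.\tag{11}$$

Applying the symmetric inequality to the pair $(f|_S,g)$ proves (10).

The first claim follows from $\epsilon Gd-\lambda d^2\le\epsilon^2G^2/(4\lambda)$. Under the hypothesis of the second claim, (11) gives $\lambda d_f^2\le\epsilon Gd_f+\delta$, which implies the stated bound. ∎

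Combining Theorems 2 and 3, with $\epsilon^2=43\,I(X;Y)/H_0$, gives our main conclusion.

**Corollary 1 (Universal collapse).** *For every $(X,Y)$ and every $H_0>0$, there are abstractions $S$ of $f^*(X)$ and $T$ of $g^*(Y)$, each of entropy at most $H_0$, with the following property. In every feature dimension, every minimizer $(f,g)$ of every $G$-Lipschitz objective with $\lambda>0$ and finite minimum satisfies*

$$\max\big\{\|f-f|_S\|^2,\ \|g-g|_T\|^2\big\}\le\frac{43\,G^2}{\lambda^2}\cdot\frac{I(X;Y)}{H_0}.\tag{12}$$

The values of $S$ act as latent classes, and $\|f-f|_S\|^2$ is the within-class variance. The classes are chosen before the loss and the dimension are known.

### B. Collapse in Learning Practices

Given $r\ge0$, we may add to $\Omega$ the constraint $\|U\|,\|V\|\le r$, which is a marginal D-loss. A solution that satisfies this constraint remains a solution. It therefore suffices to check Definition 2 at the scale of the learned features.

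*1) Log loss and variational divergences.* In the form given in [1], the log loss has $\Gamma=-\mathbb E\langle U,V\rangle$ and the marginal term

$$\Omega=\mathbb E_{P_X}\log\mathbb E_{P_Y}\exp\langle f(X),g(Y)\rangle.\tag{13}$$

A trainable bias adds a marginal constraint. Variational divergences have the same $\Gamma$, with $\Omega=\mathbb E_{P_XP_Y}[u(\langle f,g\rangle)]$ for a convex function $u$. The choice $u(z)=z+z^2/2$ gives the negative H-score [19]. By Cauchy–Schwarz, all these objectives are $r$-Lipschitz. No pointwise bound on features or logits is needed.

*2) Hinge loss and other couplings.* The term $\mathbb E(1-\langle U,V\rangle)^+$ is also $r$-Lipschitz, and the remaining terms of the support vector machine loss in [1] are marginal. If $\gamma$ is convex and $G$-Lipschitz in each argument, then $\mathbb E\gamma(U,V)$ is strongly $G$-Lipschitz. The earlier examples become strongly $r$-Lipschitz under the pointwise constraint $|U|,|V|\le r$. For weighted sums, including nested losses, the constants add with the same weights.

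For the log loss and the H-score, global optimality is unnecessary.

**Corollary 2.** *Let $S$ be as in Corollary 1. Every stationary point of the log loss (13), or of the negative H-score, with weight decay $\lambda>0$ satisfies*

$$\|f-f|_S\|^2\le\frac{43\,I(X;Y)}{\lambda^2H_0}\,\|f\|^2.$$

*Proof.* The objective is differentiable and convex in $f$, so $f$ minimizes $L(\cdot,g)$. Differentiating $L(cf,g/c)$ at $c=1$ gives $\|f\|=\|g\|$. We can thus apply Theorem 3 with $G=r=\|f\|$. ∎

**Remark 2.** Suppose that $Y$ is a function of $X$. Every node containing two labels then has $\rho(A)=1$. For all $\epsilon<1$, the representation $S_\epsilon$ is therefore equivalent to $Y$, and it is $0$-decorrelating. Theorem 3 then recovers the exact variability collapse of [1, Proposition 4] for these objectives.

## V. Learning With Pretrained Interfaces

The tree is computed from $P_{X,Y}$. The adapter design of [1] uses pretrained features instead, of which only a limited number are available in practice. We now show that any representation that solves scalar regression problems accurately enough contains a weakly decorrelating representation.

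### A. From Regression to General D-Losses

**Definition 3.** An abstraction $R$ of $X$ is *$\sigma$-accurate* if

$$\big\|\mathbb E[h(Y)\mid X]-\mathbb E[h(Y)\mid R]\big\|\le\sigma\quad\text{for all }h:\mathcal Y\to[-1,1].$$

The definition for an abstraction of $Y$ is symmetric.

**Theorem 4.** *If $R$ is $\sigma$-accurate, with $0<\sigma<1$, then some abstraction $S$ of $R$ is weakly $\epsilon$-decorrelating, where*

$$\epsilon^2=\frac{12\,I(X;Y)+2}{\log(1/\sigma)}.\tag{14}$$

*Proof.* For a nonempty event $A$ determined by $R$, define

$$\omega(A)=\max_h\operatorname{var}\big(\mathbb E[h(Y)\mid R]\,\big|\,A\big),\qquad\bar\omega(A)=\max_h\operatorname{var}\big(\mathbb E[h(Y)\mid X]\,\big|\,A\big),$$

where $h$ ranges over the functions $\mathcal Y\to[-1,1]$. For each $h$, the second variance exceeds the first by the mean square, given $A$, of the difference in Definition 3. This excess is at most $1$, and also at most $\sigma^2/\mathbb P(A)$. Taking the geometric mean of the two bounds gives

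$$\mathbb P(A)\bar\omega(A)\le\mathbb P(A)\omega(A)+\sigma\sqrt{\mathbb P(A)}.\tag{15}$$

We next describe how to split an event $A$ with $\omega(A)>0$. Take a maximizing $h$, and put $Z=\mathbb E[h(Y)\mid R]$. Let $J$ be the integer nearest to $(Z-\mathbb E[Z\mid A])/\sqrt{\omega(A)}$. Each value of $J$ confines $Z$ to an interval of length $\sqrt{\omega(A)}$. Since $\mathbb E[h(Y)\mid J,A]=\mathbb E[Z\mid J,A]$, this conditional mean has variance at least $\frac34\omega(A)$ given $A$. Pinsker's inequality then gives

$$I(J;Y\mid A)\ge\tfrac38\,\omega(A).\tag{16}$$

We also have $\mathbb E[J^2\mid A]\le9/4$. By Cauchy–Schwarz,

$$\sum_j\sqrt{\mathbb P(J=j\mid A)}\le\Big(\frac{13}4\sum_{j\in\mathbb Z}\frac1{1+j^2}\Big)^{1/2}\le4.\tag{17}$$

Start from the trivial partition $\mathcal A_0$, and obtain $\mathcal A_{i+1}$ by splitting every cell of $\mathcal A_i$ that has $\omega(A)>0$. Let $n=1+\lfloor\log(1/\sigma)/\log16\rfloor$. By (16) and the chain rule, some $i<n$ satisfies

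$$\sum_{A\in\mathcal A_i}\mathbb P(A)\omega(A)\le\frac{8\,I(X;Y)}{3n}.$$

By (17), we have $\sum_{A\in\mathcal A_i}\sqrt{\mathbb P(A)}\le4^{n-1}\le\sigma^{-1/2}$. Let $S$ indicate the cell of $\mathcal A_i$. From (15) and $\sqrt\sigma\log(1/\sigma)\le1$, we obtain

$$\sum_{A\in\mathcal A_i}\mathbb P(A)\bar\omega(A)\le\frac{7.4\,I(X;Y)+1}{\log(1/\sigma)}\le\frac2\pi\,\epsilon^2.\tag{18}$$

It remains to pass from scalars to vectors. We use the Gaussian argument for the little Grothendieck inequality [20]. Fix a cell $A$, and write $(Ch)(x)=\mathbb E[h(Y)\mid X=x]-\mathbb E[h(Y)\mid A]$. Suppose that $h$ takes values in the unit sphere of $\mathbb R^k$. For a standard Gaussian vector $\xi$, put $h_\xi=\operatorname{sgn}\langle\xi,h\rangle$, so that $h=\sqrt{\pi/2}\;\mathbb E_\xi[\xi h_\xi]$. Linearity and Bessel's inequality give $|Ch|^2\le\frac\pi2\mathbb E_\xi(Ch_\xi)^2$ pointwise. Hence

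$$\mathbb E\big[|Ch|^2\,\big|\,A\big]\le\tfrac\pi2\,\bar\omega(A).$$

Now let $U$ be a vector-valued function of $X$, and put $\Delta=\mathbb E[U\mid S,Y]-\mathbb E[U\mid S]$. On the cell $A$, choose a unit vector $h(Y)$ with $\langle\Delta,h(Y)\rangle=|\Delta|$. Then

$$\mathbb E\big[|\Delta|\,\big|\,A\big]=\mathbb E\big[\langle U-\mathbb E[U\mid A],\,Ch\rangle\,\big|\,A\big]\le\sqrt{\tfrac\pi2\,\bar\omega(A)\operatorname{var}(U\mid A)}.$$

Averaging over the cells, and using Cauchy–Schwarz and (18), proves $\|\Delta\|_1\le\epsilon\|U-\mathbb E[U\mid S]\|$. ∎

### B. Truncated and Learned Interfaces

Theorem 4 applies both to truncations of (1) and to features trained with cross entropy.

**Corollary 3.** *Let $0<\sigma<1$, and let $(R,R')$ be one of the following pairs:*

1. *the truncations $R=(f_i^*(X))_{\sigma_i>\sigma}$ and $R'=(g_i^*(Y))_{\sigma_i>\sigma}$;*
2. *the features of a global minimizer of the log loss (13) with weight decay $\sigma/2$, in a dimension at least $\min\{|\mathcal X|,|\mathcal Y|\}$.*

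*Then claims 1 and 2 of Theorem 3 hold for every strongly $G$-Lipschitz objective with $\lambda>0$, with $(R,R')$ in place of $(S,T)$ and with $\epsilon$ given by (14).*

*Proof.* If $S$ is an abstraction of $R$, then every adapter on $S$ is an adapter on $R$, and $\|f-f|_R\|\le\|f-f|_S\|$. By Theorems 3 and 4, it suffices to show that $R$ and $R'$ are $\sigma$-accurate.

In the first case, (1) gives

$$\mathbb E[h(Y)\mid X]=\mathbb Eh(Y)+\sum_i\sigma_i\,\mathbb E[h(Y)g_i^*(Y)]\,f_i^*(X).$$

The terms with $\sigma_i\le\sigma$ have total norm at most $\sigma\|h\|\le\sigma$, and the other terms are functions of $R$. The argument for $R'$ is symmetric.

In the second case, appending a coordinate cannot lower the loss. Indeed, projecting both features onto the span of the values of either one preserves their inner products and does not increase their norms. Append the coordinates $ta(X)$ and $tb(Y)$, where $\|a\|=\|b\|=1$. The loss changes by

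$$t^2\big(-\mathbb E[ab]+\mathbb E_{P_XP_Y}[q\,ab]+\sigma\big)+O(t^4),$$

where $q$ is the density ratio of the softmax model, a function of $(R,R')$. The middle term vanishes if $\mathbb E[a\mid R]=0$ or $\mathbb E[b\mid R']=0$. In either case, $\mathbb E[ab]\le\sigma$. Taking $b$ proportional to $h$, and $a$ proportional to $\mathbb E[h\mid X]-\mathbb E[h\mid R]$, shows that $R$ is $\sigma$-accurate. Exchanging the roles of $a$ and $b$ does the same for $R'$. ∎

The first case needs no assumption on the total energy of the discarded modes. The second relates two learned representations directly: the features learned with any regularized strongly Lipschitz D-loss are approximately functions of those learned with weakly regularized cross entropy.

## VI. Optimality of the Rates

A standard loss already requires entropy of order $I(X;Y)/\lambda^2$.

**Example 1.** Let $0<\lambda\le1/8$. Let $X,Y\in\{\pm1\}^m$ consist of $m$ independent pairs of uniform signs, each with correlation $4\lambda$. Then $I(X;Y)\le16m\lambda^2$.

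Up to a constant, the negative H-score is half the squared distance between $\langle f,g\rangle$ and the kernel (1). The weight decay is at least $2\lambda$ times the nuclear norm of $\langle f,g\rangle$, with equality for a balanced singular value factorization. Soft-thresholding the singular values of (1) at $2\lambda$ therefore gives the global minimizer $f=\sqrt{2\lambda}\,X$, $g=\sqrt{2\lambda}\,Y$.

By Pinsker's inequality and independence, $\|\mathbb E[X\mid S]\|^2\le2\sum_iI(X_i;S)\le2H(S)$. Thus $\|f-f|_S\|^2\le\frac12\|f\|^2$ forces $H(S)\ge m/4\ge I(X;Y)/(64\lambda^2)$. This is the order given by Corollary 2.

The next theorem shows that the rates cannot be improved even if adapters only need to approach the optimal loss value. It also shows that the logarithm in (14) is necessary. The proof uses the inner-product estimate of Chor and Goldreich [21], and a maximum over separated codewords as in Feldman's construction for stochastic convex optimization [22].

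**Theorem 5.** *Let $I_0\ge1$ and $0<\theta\le1/200$. There are a pair $(X,Y)$ with $I(X;Y)\le I_0$, and losses $\Gamma,\Omega$ defining a strongly $3$-Lipschitz objective on features bounded by $\sqrt2$, with the following property. Suppose that $S$ and $T$ are either*

*(a) any abstractions of $X$ and $Y$, each of entropy at most $I_0/(250\,\theta^2)$, or*

*(b) the truncations of Corollary 3 at a level $\sigma\ge\exp(-I_0/(15\,\theta^2))$.*

*Then, for every $0\le\lambda\le\theta/800$,*

$$\inf_{\phi,\psi}L(\phi(S),\psi(T))\ge\min_{f,g}L(f,g)+\frac\theta{200},\tag{19}$$

*and every minimizer satisfies $\|f-f|_S\|+\|g-g|_T\|\ge1/400$.*

*Proof.* Let $m=\lfloor I_0/(4\theta^2)\rfloor$. Then $m\ge10^4$ and $m\ge I_0/(5\theta^2)$. We write $\operatorname{wt}$ for Hamming weight on $\mathbb F_2^m$, and put $\chi_w(x)=(-1)^{w\cdot x}$. Orthogonality of the Hadamard matrix gives, for real vectors $p,q$ indexed by $\mathbb F_2^m$,

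$$\Big|\sum_{x,y}(-1)^{x\cdot y}p(x)q(y)\Big|\le2^{m/2}\,|p|\,|q|.\tag{20}$$

*The code.* Choose an invertible binary matrix $M$ whose rows have weight at least two, and such that $\operatorname{wt}(z)+\operatorname{wt}(Mz)\ge m/10$ for all $z\ne0$. At most $2^{0.47m}$ vectors have weight at most $m/10$. A uniformly random invertible matrix therefore fails these conditions with probability at most $(2^{0.94m}+m^2)/(2^m-1)<1$, so $M$ exists.

Let $c(x)\in\mathbb R^{2m}$ have the coordinates $\chi_w(x)/\sqrt{2m}$, where $w$ ranges over the standard basis vectors and the rows of $M$. The vectors $c(x)$ have norm one and average to zero, and

$$\langle c(x),c(x')\rangle\le0.9\quad\text{for }x\ne x'.\tag{21}$$

*The distribution.* Let $N\in\mathbb F_2^m$ have independent Bernoulli$((1-\theta)/2)$ coordinates. Let $Z$ equal $N$ or $M^{-1}N$, according to an independent fair coin. Take $X_1\in\mathbb F_2^m$ and $X_2\in\{\pm1\}$ uniform, with $X_1,X_2,Z$ independent, and set

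$$Y_1=X_1+Z,\qquad Y_2=X_2(-1)^{X_1\cdot Y_1}.$$

Put $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$. Concavity of entropy gives $H(Z)\ge H(N)\ge m(\log2-\theta^2)$. Hence $I(X;Y)\le\log2+m\theta^2\le I_0$.

Fourier expansion gives

$$P_{X_1,Y_1}(x,y)=4^{-m}\sum_w\nu_w\chi_w(x)\chi_w(y),\qquad\nu_w=\frac{\theta^{\operatorname{wt}(w)}+\theta^{\operatorname{wt}(M^{-\mathrm T}w)}}2.\tag{22}$$

For $w\ne0$, both exponents are positive. They cannot both equal one, since no row of $M$ has weight one. Thus $\nu_w\le\bar\rho$, where $\bar\rho=\theta(1+\theta)/2$. We also have $\sum_w\nu_w=(1+\theta)^m$.

Every function of $X$ is the sum of an *even* function $p(X_1)$ and an *odd* function $X_2p'(X_1)$, and likewise for $Y$. Functions of different parity are uncorrelated. The nontrivial singular values of the even part are the numbers $\nu_w$, $w\ne0$. For the odd part, (20) and (22) give

$$\big|\mathbb E[X_2p(X_1)\,Y_2q(Y_1)]\big|\le\zeta\,\|p(X_1)\|\,\|q(Y_1)\|,\qquad\zeta=(1+\theta)^m2^{-m/2}\le e^{-m/3}.$$

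Since $e^{-m/3}\le3/m\le15\theta^2\le\bar\rho$, we conclude that $\rho(X;Y)\le\bar\rho$. Moreover, every mode with singular value above $\zeta$ is even. In case (b) we have $\sigma\ge\zeta$, so $S$ and $T$ are functions of $X_1$ and $Y_1$.

*The loss.* Write the features as $U=(u,a)$ and $V=(v,b)$ in $\mathbb R^{2m}\times\mathbb R$. Call $U$ *feasible* if $|a|\le1$ and $u$ can be coupled with a uniform $X'\in\mathbb F_2^m$ so that $\mathbb E[c(X')\mid u]=u$. This implies $|u|\le1$ and $\mathbb Eu=0$. Let $\Omega$ be zero when both features are feasible, and infinite otherwise.

Given any variable $W$, we can generate $X'$ conditionally independently of $W$ given $u$. Then $\mathbb E[c(X')\mid W]=\mathbb E[u\mid W]$. Conditional expectations therefore preserve feasibility, and $\Omega$ is a marginal D-loss. The feasible functions $u$ of $X$ are exactly the functions $\mathbb E[c(X')\mid X]$ arising from channels $P_{X'|X}$ with uniform output. The set of feasible features is thus compact.

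Define

$$\gamma(U,V)=\max_{x,y\in\mathbb F_2^m}\Big\{\langle u,c(x)\rangle+\langle v,c(y)\rangle-\tfrac1{20}(-1)^{x\cdot y}ab\Big\},$$

$$\Gamma(U,V)=\bar\rho\,\mathbb E\gamma(U,V)-2\,\mathbb E\langle u,v\rangle.$$

The function $\gamma$ is convex in each argument, so $\Gamma$ is a D-loss. On feasible values, $\gamma$ is $2$-Lipschitz in each argument. The objective is therefore strongly Lipschitz with constant $2+2\bar\rho\le3$, and its minimum is attained.

*Unrestricted features.* Consider the feasible pair $U=(c(X_1),X_2)$, $V=(c(Y_1),Y_2)$. The term $(x,y)=(X_1,Y_1)$ in the maximum equals $1.95$. By (21), no other term exceeds $1.95$. By (22), $\mathbb E\langle c(X_1),c(Y_1)\rangle\ge\theta/2$. Using $\theta\le1/200$, we get

$$\Gamma(U,V)\le1.95\,\bar\rho-\theta\le-\bar\rho/25.$$

The weight decay contributes $4\lambda\le\bar\rho/100$. Hence

$$\min L\le-3\bar\rho/100.\tag{23}$$

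*Adapted features.* Now let $U=\phi(S)$ and $V=\psi(T)$ be feasible. Generate the uniform variables $X'$ from $u$ and $Y'$ from $v$, using independent randomness. Put $\kappa=\mathbb E[(-1)^{X'\cdot Y'}ab]$. Choosing $(x,y)=(X',Y')$ in the maximum gives

$$\mathbb E\gamma(U,V)\ge\|u\|^2+\|v\|^2-\kappa/20.$$

Since $u$ is centered and $\rho(X;Y)\le\bar\rho$, we also have $2\,\mathbb E\langle u,v\rangle\le\bar\rho\,(\|u\|^2+\|v\|^2)$. Therefore $\Gamma(U,V)\ge-\bar\rho\kappa/20$. We claim that $\kappa\le2/5$.

In case (a), Markov's inequality shows that both $P_S(S)$ and $P_T(T)$ are at least $2^{-m/4}$, except with probability at most

$$\frac{H(S)+H(T)}{(m/4)\log2}\le\frac{m/25}{(m/4)\log2}<0.24.$$

Given such values of $(S,T)$, the numbers $a,b$ are fixed. The variables $X',Y'$ are then independent, with laws $P_{X'|S}$ and $P_{Y'|T}$. Since their unconditional laws are uniform, these conditional laws have atoms of mass at most $2^{-3m/4}$, and hence squared Euclidean norm at most $2^{-3m/4}$. By (20), $\kappa\le0.24+2^{-m/4}\le2/5$.

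In case (b), the features are functions of $X_1$ and $Y_1$. Put

$$p_w(x)=\mathbb E\big[a\,\chi_w(X_1)\mathbb 1\{X'=x\}\big],\qquad q_w(y)=\mathbb E\big[b\,\chi_w(Y_1)\mathbb 1\{Y'=y\}\big].$$

All these entries are at most $2^{-m}$ in absolute value. From (22) and (20),

$$\kappa=\sum_w\nu_w\sum_{x,y}(-1)^{x\cdot y}p_w(x)q_w(y)\le\zeta\le2/5.$$

In both cases, every feasible adapted pair satisfies

$$L(U,V)\ge\Gamma(U,V)\ge-\bar\rho/50.\tag{24}$$

Together with (23) and $\bar\rho\ge\theta/2$, this proves (19).

*Distance from the interface.* Let $(f,g)$ be a minimizer, and define $d_f,d_g$ as in Theorem 3. The pair $(f|_S,g|_T)$ is feasible, so (23) and (24) give

$$\Gamma(f|_S,g|_T)-\Gamma(f,g)\ge\bar\rho/100.$$

Replacing $(f,g)$ by $(f|_S,g|_T)$ changes $\mathbb E\gamma$ by at most $2(d_f+d_g)$. It changes $\mathbb E\langle u,v\rangle$ by at most $\bar\rho\,(d_f+d_g)$, because the differences are centered and $\rho(X;Y)\le\bar\rho$. Thus $4\bar\rho\,(d_f+d_g)\ge\bar\rho/100$, which completes the proof. ∎

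At $\lambda=\theta/800$, the two lower bounds are constant multiples of $\theta^2G^2/\lambda$ and $\theta G/\lambda$. They match Theorem 3 when $\epsilon$ is a constant multiple of $\theta$. Over pairs with $I(X;Y)\le I_0$, where $I_0\ge1$, and for small $\epsilon$, the entropy required of a universal interface is therefore $\Theta(I_0/\epsilon^2)$. For strongly Lipschitz objectives, the truncation level required of the maximal correlation functions is $\exp(-\Theta(I_0/\epsilon^2))$.

**Remark 3.** The example also bounds the number of modes. Put $j=\lfloor m/(4\log(1/\theta))\rfloor$. Every nonzero $w$ supported on the first $j$ coordinates has $\nu_w\ge e^{-m/4}/2>\zeta$. The leading $2^j-1$ modes are thus even, and the proof for case (b) applies to them. Consequently, the truncated HGR interface can need $\exp\!\big(cI_0/(\epsilon^2\log(1/\epsilon))\big)$ real coordinates, for an absolute constant $c>0$, even with arbitrary adapters. The maximal correlation tree reaches the same accuracy with $O(I_0/\epsilon^2)$ bits on average.
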